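# How Much Adaptivity and Memory Does Contextual Dynamic Pricing Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller posts prices to buyers whose valuations are linear in an observed context, plus noise with an unknown Lipschitz distribution function. The optimal regret $\tilde\Theta(T^{2/3})$ is attained by an algorithm that learns after every buyer and stores the demand at about $T^{1/3}$ price levels. We determine how much adaptivity and memory this problem requires. In fixed dimension, and for budgets above a logarithmic minimum, the minimax regret is $\tilde\Theta(T^{2/3}+T^{3/4}/\sqrt S)$ with $S$ updates of the pricing rule and $\tilde\Theta(T^{2/3}+T/M^2)$ with $M$ bits of memory. The critical budget is $T^{1/6}$ in both cases. The lower bound on updates holds for a known, increasing sequence of scalar contexts, whereas $\log_2T$ updates suffice for i.i.d. contexts.

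## 1 Introduction

In contextual dynamic pricing, a seller sees a description of each sale, names a price, and learns only whether the buyer accepts. Tullii, Gaucher, Merlis and Perchet [15] settled the regret exponent for linear valuations, unknown Lipschitz noise and adversarial contexts. They observe that exploring once and then committing leads to regret $T^{3/4}$. Their algorithm VAPE reaches $T^{2/3}$ by keeping one table of demand estimates, shared by all contexts and revised continually.

We ask what lies between these two strategies. How often must the shared information be revised, and how much of it must be kept?

Experience with bandits suggests that logarithmically many revisions should be enough. We show that, with so few, the seller cannot improve on the exponent $3/4$ at all. A slow and fully predictable trend in the valuations is enough to prevent it.

### 1.1 Related Work

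The $T^{2/3}$ barrier is due to Kleinberg and Leighton [11], and Xu and Wang [16] established it for the present model. After [15], Gong, You and Zhang [7] improved the dependence on the dimension, and Xu and Wang [17] removed the Lipschitz assumption, both for i.i.d. contexts. These algorithms all revise a table of roughly $T^{1/3}$ estimates round by round. We know of no earlier trade-off between regret and either resource in this model.

**Table 1.** Regret and resources in fixed dimension.

| | Contexts | Updates | Bits | Regret |
|---|---|---|---|---|
| [15] | adversarial | up to $T$ | $\tilde O(T^{1/3})$ | $\tilde O(T^{2/3})$ |
| [17], any bounded noise | i.i.d. | up to $T$ | $\tilde O(T^{1/3})$ | $\tilde O(T^{2/3})$ |
| Theorems 1 and 2 | adversarial | $S$ | unrestricted | $\tilde\Theta(T^{2/3}+T^{3/4}/\sqrt S)$ |
| Proposition 2 | i.i.d. | $\log_2T$ | unrestricted | $\tilde O(T^{2/3})$ |
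| Theorems 3 and 4 | adversarial | unrestricted | $M$ | $\tilde\Theta(T^{2/3}+T/M^2)$ |

For multi-armed bandits, $O(\log\log T)$ batches suffice [13, 6]. Linear bandits with adversarial contexts need polynomially many batches if their dates are fixed in advance [9], but only $\tilde O(d)$ updates if the learner chooses the dates [1, 14]. Our lower bound lets the seller choose them. Pricing without contexts and with few price changes is studied in [4]. Bandits can be played with a constant number of memory words [12], and [10] studies limits on batches and memory together.

We borrow several tools:

- Uniform prices as unbiased measurements of the valuation come from [5, 15], and determinant doubling comes from [1].
- The approximation of convex functions and adaptive dyadic subdivision are classical [3, 2].
- Monotonicity of the optimal action was used for first-price auctions in [8].
- Our hard instances hide small bumps in a demand curve, as in [11].

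### 1.2 Outline and Contributions

We give one algorithmic scheme with two sampling routines, and one family of instances on which both are optimal up to logarithmic factors.

- With $S$ updates, the minimax regret is $\tilde\Theta(T^{2/3}+T^{3/4}/\sqrt S)$. This interpolates between explore-then-commit and VAPE.
- With $M$ bits, it is $\tilde\Theta(T^{2/3}+T/M^2)$. For $M=T^a$ with $0<a<1/6$, the two bounds match up to a constant factor.

Section 2 states the model and explains the exponents. Section 3 presents the scheme. Sections 4 and 5 treat updates and memory. Complete proofs are in the appendices.

## 2 Preliminaries

### 2.1 Model and Notations

In round $t\le T$, the seller observes $x_t\in\mathbb R^d$, posts $p_t\in\mathbb R$, and observes $o_t=\mathbf 1\{p_t\le g(x_t)+\xi_t\}$, where $g(x)=x^\top\theta$. Write $D(\delta)=\mathbb P(\xi_t\ge\delta)$ and $\pi(x,p)=p\,D(p-g(x))$. Both $\theta$ and $D$ are unknown. We call $p-g(x)$ the *increment* of the price $p$. The regret is
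$$R_T=\sum_{t=1}^T\Big(\max_p\pi(x_t,p)-\pi(x_t,p_t)\Big).$$

Let $U$ be the seller's random seed.

**Limited updates.** A seller with $S$ updates may declare an update at the end of at most $S$ rounds, and may use the whole history to decide when. Her price $p_t$ is a function of $t$, $U$, $x_1,\dots,x_t$, and the outcomes up to her most recent update.

**Limited memory.** A seller with $M$ bits carries a state $H_t\in\{0,1\}^M$ between rounds. Her price is a function of $(t,U,H_t,x_t)$, and $H_{t+1}$ is a function of $(t,U,H_t,x_t,o_t)$.

**Notations.** We take $T\ge3$ and write $\|z\|_W^2=z^\top Wz$. The symbols $\lesssim$ and $O(\cdot)$ hide constants that depend only on the constant $L$ below. A tilde also hides powers of $\log T$.

### 2.2 Assumptions

We use the assumptions of [15], with the bounds normalized to one.

**Assumption 1.** We have $\|\theta\|\le1$ and $\|x_t\|\le1$. Contexts may be chosen by an adaptive adversary.

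**Assumption 2.** The $\xi_t$ are i.i.d., centered and supported in $[-1,1]$, and $\xi_t$ is independent of $(x_t,p_t)$ and the past. The function $D$ is $L$-Lipschitz for a known $L\ge1$.

### 2.3 What Must Be Learned, and When

Fix $\epsilon=1/K$ for an integer $K$, and call the elements of $\mathcal K=\{-K,\dots,K\}$ *arms*. Arm $k$ stands for the increment $k\epsilon$. For $u\in\mathbb R$, define
$$D_k=D(k\epsilon),\qquad \ell_k(u)=(u+k\epsilon)D_k,\qquad V=\max_k\ell_k,\qquad \Delta_k=V-\ell_k .$$
Thus $\ell_k(u)$ is the revenue of arm $k$ at expected valuation $u$, and $\Delta_k(u)$ is its *gap*.

The function $V$ is convex with slopes in $[0,1]$. The smallest optimal arm $k^*(u)$ is non-increasing in $u$, because $\ell_k-\ell_j$ is non-decreasing whenever $k<j$.

These facts suggest the exponents. The function $V$ can be approximated within $\epsilon$ by $O(\epsilon^{-1/2})$ lines. So, although $1/\epsilon$ arms must be examined, only about $\epsilon^{-1/2}$ need to be remembered. At $\epsilon=T^{-1/3}$, this number is $T^{1/6}$.

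Now suppose that valuations drift across $[0,1]$ and that the seller has $S$ updates. She must test an increment while the valuation is still about $1/S$ away from where that increment is useful. Such a test costs about $S^{-2}$, and accuracy $\epsilon$ requires $\epsilon^{-3}$ tests. Balancing $\epsilon^{-3}S^{-2}$ against $T\epsilon$ gives $T^{3/4}/\sqrt S$.

## 3 Algorithmic Approach

We keep the valuation step of VAPE in a lazy form. We replace its global demand table by an adaptive partition of the valuation axis, and pool demand observations only within one part.

### 3.1 Outline of the Algorithm

**Estimation of $g$.** Let $z_t$ be $x_t$ with each coordinate rounded toward zero to a multiple of $1/(dT)$. The seller maintains
$$W=\mathbf I_d+\sum_s z_sz_s^\top,\qquad Y=\sum_s(4o_s-2)z_s,$$
where the sums run over past *valuation rounds*. She also keeps frozen copies $\bar W,\bar Y$, initially $\mathbf I_d$ and $0$. Set
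$$\beta=2\sqrt{(d+2)\log(1+T)}+2,\qquad \mu=\epsilon/(2\beta).$$

Round $t$ is a valuation round if $\|z_t\|_{\bar W^{-1}}>\mu$. In that case the seller posts a uniform price in $[-2,2]$, adds the round to $W$ and $Y$, and refreshes the frozen copies if $\det W>2\det\bar W$. In any other round, she lets $u_t$ be $z_t^\top\bar W^{-1}\bar Y$ clipped to $[-1,1]$.

**Cells.** A *dyadic interval* is a closed interval obtained from $[-1,1]$ by repeated halving. A *cell* $(I,A,\gamma)$ consists of a dyadic interval, a nonempty set of arms, and a precision. We want every cell to satisfy:

- **(V1)** $k^*(u)\in A$ for all $u\in I$.
- **(V2)** Each of the arms $\min A$ and $\max A$ has gap at most $\gamma$ at some point of $I$.

The *spread* of $A$ is $\sigma(A)=D_{\min A}-D_{\max A}$.

> **Algorithm 1: general scheme**
>
> **Input:** $\epsilon$, a power of two $\eta\in[32L\epsilon,4]$, and a sampling routine.
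>
> Start with the single cell $([-1,1],\mathcal K,4)$. In each round that is not a valuation round:
>
> 1. Visit the current cell $(I,A,\gamma)$ with $u_t\in I$, taking the left one at a common endpoint. The routine selects $k\in A$. Post $u_t+k\epsilon$.
> 2. If $\gamma>\eta$ and the routine has finished with this cell, it issues a *report*. This consists of a number $\hat\sigma$ and sets $A_J\subseteq A$, for $J=I$ and for the two halves $J$ of $I$.
> 3. After a report, if $|I|\hat\sigma\le9\gamma/4$, replace the cell by $(I,A_I,\gamma/2)$. Otherwise, replace it by the cells $(J,A_J,\gamma/2)$ for the two halves.

Cells of precision $\eta$ are called *final*. A report is *correct* if all three triples $(J,A_J,\gamma/2)$ satisfy (V1) and (V2), and $|\hat\sigma-\sigma(A_I)|\le\gamma/8$.

The routines use the quantities
$$\Lambda=2\log T,\qquad r(n)=\sqrt{\Lambda/n},\qquad n_\gamma=\lceil1024\Lambda/\gamma^2\rceil .$$
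We write $\hat D_k$ for an empirical sale frequency of arm $k$ (zero if there are no data), and $\hat\ell_k(u)=(u+k\epsilon)\hat D_k$.

### 3.2 A First Bound on the Number of Cells

**Proposition 1.** *Suppose that all reports up to some time are correct. Then all cells created up to that time satisfy (V1) and (V2), and:*

1. *In a cell $(I,A,\gamma)$, we have $|\Delta_k(u)-\Delta_k(u')|\le5\gamma$ for all $k\in A$ and $u,u'\in I$.*
2. *There are at most $14\gamma^{-1/2}$ cells of precision $\gamma$, hence at most $48\eta^{-1/2}$ cells in total.*
3. *Each arm belongs to $O(\log(8/\gamma))$ cells of precision $\gamma$.*

*Sketch of proof (see Appendix A).* An interval is split only where $V$ bends appreciably, and the slope of $V$ rises by at most one in total. An arm can remain a candidate along a long stretch only if $V$ is nearly affine there. Such a stretch is subdivided only near its ends.

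The second statement controls both resources. The third shows that giving up global pooling repeats the exploration of an arm only logarithmically often at each precision.

## 4 Limited Updates

**Parallel routine.** At each visit to a cell $(I,A,\gamma)$, draw an arm uniformly from $A$.

- If $\gamma>\eta$, finish after $2|A|n_\gamma$ visits. Using the data of this cell, report
$$A_J=\Big\{k\in A:\ \hat\ell_k(u)\ge\max_{j\in A}\hat\ell_j(u)-\gamma/4\ \text{ for some }u\in J\Big\},\qquad \hat\sigma=\hat D_{\min A_I}-\hat D_{\max A_I}.$$
- If $\gamma=\eta$, stop drawing after $2|A|n_\epsilon$ visits and freeze the estimates. From then on, play an arm that maximizes $\hat\ell_k(u_t)$ over $A$.

**Theorem 1.** *Let $S\ge\max\{48,\,2d\log_2(1+T)\}$. Under Assumptions 1 and 2, Algorithm 1 with the parallel routine, tuned as in Appendix B, uses at most $S$ updates and satisfies*
$$\mathbb E R_T\lesssim(dT\log T)^{2/3}+T^{3/4}\sqrt{\frac{\log T}{S}}.$$

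*Sketch of proof (see Appendix B).* Each cell causes at most one update, so the budget allows $\eta\asymp S^{-2}+\epsilon$. Exploration in the final cells costs $\tilde O(\eta\epsilon^{-3})$. Everything else costs $\tilde O(d^2\epsilon^{-2}+T\epsilon)$.

The first term is the bound of [15], including its powers of $d$ and $\log T$. Between updates, the algorithm applies one fixed randomized map from contexts to prices. Theorem 1 therefore also holds in the policy-switch model of [14].

**Theorem 2.** *There are absolute constants $c,T_0>0$ such that the following holds for $T\ge T_0$ and $S\ge1$. Let $d=1$ and $\theta=1$. There is a deterministic non-decreasing context sequence such that every seller with $S$ updates, even one who knows $\theta$ and the sequence, has*
$$\mathbb E R_T\ge c\,\big(T^{2/3}+T^{3/4}/\sqrt S\big)$$
*for some noise distribution satisfying Assumption 2 with $L=1$.*

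*Sketch of proof (see Appendix C).* We perturb uniform noise by hiding an independent bump near the optimal increment of each of $m$ contexts. Whatever the update times, most contexts are served long after the latest update. For each of these, the seller either searched for its bump early, at cost $\Omega(S^{-2})$ per trial, or is likely to miss it.

The difficulty comes from the order in which the contexts arrive, as the next result shows.

**Proposition 2.** *Suppose, in addition to Assumptions 1 and 2, that each context is drawn independently of the past from a fixed unknown distribution. Then $\log_2T$ updates at predetermined times suffice for $\mathbb ER_T\lesssim(dT\log T)^{2/3}$.*

The proof is in Appendix D.

## 5 Limited Memory

An arbitrary set of arms is too expensive to store. We therefore keep $A=\{a,\dots,b\}$ an integer interval and examine its arms one at a time, as in [12].

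**Sequential routine.** In a final cell, always play $a$. In any other cell, let $v_0<v_1<v_2$ be the left end, midpoint and right end of $I$, and make two *sweeps* over successive visits.

A sweep treats $k=a,\dots,b$ in order, using fresh data. Arm $a$ is played $n_\gamma$ times, and we set $\rho=\hat\ell_a(v_1)$. Each later arm is also played $n_\gamma$ times, except that it is *dropped* after $1\le n<n_\gamma$ plays as soon as
$$\hat\ell_k(v_1)+2r(n)+2L\epsilon<\rho-6\gamma .$$
Among the arms that a sweep does not drop, and for $i=0,1,2$:

- The first sweep records $\hat V_i=\max_k\hat\ell_k(v_i)$.
- The second records the smallest arm $a_i$ and the largest arm $b_i$ with $\hat\ell_k(v_i)\ge\hat V_i-\gamma/4$, together with their sale frequencies.

The report is $A_{[v_i,v_j]}=\{a_j,\dots,b_i\}$ for $i<j$, and $\hat\sigma=\hat D_{a_2}-\hat D_{b_0}$.

**Theorem 3.** *There is an absolute constant $C$ such that, for $M\ge Cd^2\log T$ and under Assumptions 1 and 2, Algorithm 1 with the sequential routine, tuned as in Appendix B, uses at most $M$ bits and satisfies*
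$$\mathbb E R_T\lesssim(dT\log T)^{2/3}+\frac{T\log^2T}{M^2}.$$

*Sketch of proof (see Appendix B).* A cell occupies $O(\log T)$ bits, so the budget allows $\eta\asymp(\log T/M)^2+\epsilon$. The final cells cost $O(\eta)$ per round. Dropping bad arms makes a sweep as cheap as parallel sampling, up to a constant.

**Theorem 4.** *There are absolute constants $c,T_0>0$ such that, for $T\ge T_0$ and $M\ge2$, every seller with $M$ bits has*
$$\mathbb E R_T\ge c\,\Big(T^{2/3}+\frac{T\log^2M}{M^2}\Big)$$
*on some instance with $d=1$, $\theta=1$ and $L=1$. The second term is forced even by i.i.d. contexts.*

*Sketch of proof (see Appendix C).* In the family used for Theorem 2, regret much below $m^{-2}$ per round requires knowing most of the bump positions. These carry about $m\log m$ bits.

## 6 Conclusions

Up to logarithmic factors, the optimal regret for contextual pricing with unknown Lipschitz noise needs $T^{1/6}$ updates, and it needs $T^{1/6}$ bits. Each budget is also sufficient when it is the only constraint. Both thresholds equal the number of affine pieces needed to describe the optimal revenue to accuracy $T^{-1/3}$. Independent contexts remove the polynomial requirement on updates, but not the one on memory.

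Our two routines each save one resource at the expense of the other. We do not know whether both thresholds can be met at once. We have not optimized the dependence on $d$, and the trade-offs for smoother or discontinuous demand remain to be found.

## A Proof of Proposition 1

All lemmas are proved in Appendix E. For an interval $I=[v,v']$ of length $w$, define
$$\kappa(I)=w\big(V'_-(v'+w)-V'_+(v-w)\big),\qquad 5I=[v-2w,\ v'+2w],$$
where $V'_\pm$ are the one-sided derivatives.

**Lemma 1.** *(a) If arms $j$ and $k$ each have gap at most $\gamma$ somewhere in $I$, then $|I|(D_j-D_k)\le\kappa(I)+2\gamma$.*

*(b) If $0\le V-\ell\le\gamma$ on $5I$ for an affine function $\ell$, then $\kappa(I)\le2\gamma$.*

**Invariants.** We show by induction that every cell satisfies (V1), (V2) and:

- **(V3)** $|I|\sigma(A)\le5\gamma$.
- **(V4)** Either $I=[-1,1]$, or its dyadic parent $I^+$ has $\kappa(I^+)>2\gamma$.

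The initial cell satisfies all four, since $|\ell_k|\le2$ on $[-1,1]$. A correct report gives (V1) and (V2) to the new cells.

If $I$ is kept, then $|I|\sigma(A_I)\le9\gamma/4+2\cdot\gamma/8=5\gamma/2$. This is (V3) at precision $\gamma/2$, and (V4) is inherited.

If $I$ is split, (V3) holds because the length is halved and the spread does not increase. Moreover, $|I|\sigma(A_I)>9\gamma/4-\gamma/4=2\gamma$. Lemma 1(a), applied at precision $\gamma/2$ to the extreme arms of $A_I$, gives $\kappa(I)>\gamma$. This is (V4) for both halves.

**Statement 1.** By (V1), $\Delta_k=\max_{j\in A}(\ell_j-\ell_k)$ on $I$. This function is $\sigma(A)$-Lipschitz, so (V3) gives the claim.

**Statement 2.** Cells of equal precision have intervals with disjoint interiors. If one of these intervals is $[-1,1]$, it is the only one, and Statements 2 and 3 are immediate for that precision. Assume otherwise.

For the dyadic intervals of length $w$, the enlargements $(v-w,v'+w)$ cover each point at most three times. The slope of $V$ rises by at most one, so the values of $\kappa$ on these intervals sum to at most $3w$. Hence at most $\min\{2/w,\ 3w/(2\gamma)\}$ of them have $\kappa>2\gamma$.

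Summing the first bound over $w\ge\sqrt\gamma$ and the second over $w<\sqrt\gamma$ gives at most $7/\sqrt\gamma$ such intervals. By (V4), there are at most $14/\sqrt\gamma$ cells. Finally, $14\sum_{i\ge0}(2^i\eta)^{-1/2}\le48\eta^{-1/2}$.

**Statement 3.** Fix $k$, and let $u_0$ minimize $\Delta_k$ on $[-1,1]$. By convexity,
$$G=\{u\in[-1,1]:\Delta_k(u)\le\Delta_k(u_0)+\gamma\}$$
is a closed interval. Let $(I,A,\gamma)$ be a cell with $k\in A$. We claim that $I$ meets $G$.

This is clear if $u_0\in I$. If $u_0$ lies to the right of $I$, put $a=\min A$ and choose $u\in I$ with $\Delta_a(u)\le\gamma$. Since $D_a\ge D_k$,
$$\Delta_k(u)-\Delta_k(u_0)=V(u)-V(u_0)+D_k(u_0-u)\le\Delta_a(u)-\Delta_a(u_0)\le\gamma .$$
If $u_0$ lies to the left, use $\max A$ in the same way.

On the other hand, $5I^+\not\subseteq G$, by (V4) and Lemma 1(b) with $\ell=\ell_k+\Delta_k(u_0)$. So $5I^+$ contains an endpoint of $G$. For each length, this leaves at most 12 parents, hence at most 24 cells. Since $|I^+|\ge\kappa(I^+)>2\gamma$, only $O(\log(8/\gamma))$ lengths occur. ∎

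## B Proof of Theorems 1 and 3

Each proof chooses a target $\epsilon_0\ge(d^2\log^2T/T)^{1/3}$ such that the claimed bound is at least $T\epsilon_0$. If $\epsilon_0>1/(16L)$, always posting $0$ meets that bound. Otherwise, take $K=\lfloor1/\epsilon_0\rfloor$. Then $\epsilon\in[\epsilon_0,2\epsilon_0]$, $32L\epsilon\le4$, $\epsilon\ge2/T$ and $d\le T$. All prices lie in $[-2,2]$, so each round has regret at most 4.

**Lemma 2.** *For any schedule of refreshes, with probability at least $1-1/T$, we have $|u_t-g(x_t)|\le\epsilon$ in all non-valuation rounds. Under the determinant schedule, there are at most $d\log_2(1+T)$ refreshes and $O(d^2\log^2T/\epsilon^2)$ valuation rounds. The four arrays occupy $O(d^2\log T)$ bits.*

**Lemma 3.** *If $|u_t-g(x_t)|\le\epsilon$, the price $u_t+k\epsilon$ has regret at most $\Delta_k(u_t)+4L\epsilon$.*

A *series* is the sequence of outcomes of one arm in one cell, within one sweep if there are sweeps. Let $\mathcal E$ be the event that all of the following hold:

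- The accuracy statement of Lemma 2 holds.
- In every series, of arm $k$ say, the mean of the first $n$ outcomes is within $r(n)+L\epsilon$ of $D_k$, for every $n$ up to the length of the series.
- Whenever the parallel routine completes its prescribed $2|A|n$ draws in a cell, each arm of $A$ has been drawn at least $n$ times.

**Lemma 4.** $\mathbb P(\mathcal E)\ge1-2/T$.

The complement of $\mathcal E$ contributes at most 8 to the expected regret, so we work on $\mathcal E$. Since $L\epsilon\le\eta/32$, an estimate based on at least $n_\gamma$ outcomes, with $\gamma\ge\eta$, satisfies
$$|\hat D_k-D_k|\le\gamma/16,\qquad|\hat\ell_k-\ell_k|\le\gamma/8\ \text{ on }[-1,1].\tag{1}$$
In particular, $\hat\sigma$ has the required accuracy in both routines.

The *cost* of a cell is the sum of $\Delta_k(u_t)$ over its visits, where $k$ is the arm played. Let $\Gamma$ be the total cost of the final cells. For each routine, we will show that all reports are correct and that every non-final cell costs $O(|A|\log T/\gamma)$.

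By Proposition 1(3), the sizes $|A|$ at any one precision then sum to $O(\log T/\epsilon)$. Lemmas 2 and 3 give
$$R_T\lesssim\frac{d^2\log^2T}{\epsilon^2}+T\epsilon+\sum_{\gamma>\eta}\frac{\log^2T}{\epsilon\gamma}+\Gamma\ \lesssim\ T\epsilon+\Gamma,\tag{2}$$
where the sum runs over powers of two, and we used $\eta\ge\epsilon$ and $T\epsilon^3\ge d^2\log^2T$.

### B.1 Proof of Theorem 1

Take
$$\epsilon_0=\max\Big\{\Big(\frac{d^2\log^2T}{T}\Big)^{1/3},\ \Big(\frac{\log^2T}{TS^2}\Big)^{1/4}\Big\},$$
and let $\eta$ be the smallest power of two that is at least $\max\{32L\epsilon,(96/S)^2\}$. Then $\eta\le4$.

**Correctness.** Suppose that all earlier reports are correct, so that the reporting cell satisfies (V1). By (1), $\max_{j\in A}\hat\ell_j$ is within $\gamma/8$ of $V$ on $I$. Hence $k^*(u)\in A_J$ for all $u\in J$, and *every* arm of $A_J$ has gap at most $\gamma/2$ somewhere in $J$. The report is therefore correct.

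**Cost.** By the last observation and Proposition 1(1), every arm of a cell has gap at most $6\gamma$ throughout its interval. This also holds for the initial cell. A non-final cell thus costs at most $12\gamma|A|n_\gamma\lesssim|A|\log T/\gamma$.

In a final cell, the uniform draws cost at most $12\eta|A|n_\epsilon$. Afterwards, each line is estimated within $2(\epsilon/32+L\epsilon)\le3L\epsilon$, so the arm played has gap at most $6L\epsilon$. Therefore
$$\Gamma\lesssim\frac{\eta\log^2T}{\epsilon^3}+T\epsilon\lesssim\frac{\log^2T}{\epsilon^2}+\frac{\log^2T}{S^2\epsilon^3}+T\epsilon\lesssim T\epsilon .$$
Together with (2), this gives the regret bound.

**Updates.** Outcomes are consulted only at refreshes and at most once per cell. On $\mathcal E$, this makes at most $d\log_2(1+T)+48\eta^{-1/2}\le S$ updates. To enforce the budget surely, the seller keeps her current rule forever once she has made $S$ updates. This changes nothing on $\mathcal E$. ∎

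### B.2 Proof of Theorem 3

**Memory.** Every quantity recorded by a sweep is determined by an arm and its sale count. A cell, including its position in the current sweep, is thus described by $O(1)$ integers of $O(\log T)$ bits each. If all reports are correct, Proposition 1(2) and Lemma 2 bound the memory by $C_1(d^2+\eta^{-1/2})\log T$, for an absolute constant $C_1$.

Take $C=2C_1$ and $\epsilon_0=(d^2\log^2T/T)^{1/3}$. Let $\eta$ be the smallest power of two that is at least $\max\{32L\epsilon,(C\log T/M)^2\}$. Then $\eta\le4$, and the memory bound is at most $M$.

If the memory is about to overflow, or a reported set is undefined or empty, the seller posts $0$ from then on. The next step shows that this never happens on $\mathcal E$.

**Correctness.** Suppose that all earlier reports are correct. By (V2) and Proposition 1(1), $\Delta_a\le6\gamma$ on $I$. Hence, by (1),
$$V(v_1)-6\gamma-\gamma/8\le\rho\le V(v_1)+\gamma/8.\tag{3}$$
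A dropped arm has $\ell_k(v_1)<\rho-6\gamma$, so $\Delta_k(v_1)>5\gamma$. By Proposition 1(1), it is optimal nowhere in $I$. Thus $k^*(v_i)$ is never dropped, and $|\hat V_i-V(v_i)|\le\gamma/8$.

In the second sweep, $k^*(v_i)$ therefore passes the test at $v_i$, and every arm that passes has $\Delta_k(v_i)\le\gamma/2$. This proves (V2). Monotonicity gives (V1): for $u\in[v_i,v_j]$,
$$a_j\le k^*(v_j)\le k^*(u)\le k^*(v_i)\le b_i .$$

**Cost.** If an arm $k>a$ is played again after $n\ge1$ plays in a sweep, then $\ell_k(v_1)+4r(n)+4L\epsilon\ge\rho-6\gamma$. By (3) and Proposition 1(1), its gap is at most $4r(n)+18\gamma$ throughout $I$. The same bound holds for $a$. One arm in one sweep therefore costs at most
$$4+8\sqrt{\Lambda n_\gamma}+18\gamma n_\gamma\lesssim\log T/\gamma .$$
Finally, $\Gamma\le6\eta T\lesssim T\epsilon+T\log^2T/M^2$, and (2) completes the proof. ∎

## C Proof of Theorems 2 and 4

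**The instances.** Let $d=1$ and $\theta=1$. Fix an integer $m\ge16$, and put $h=1/(64m^2)$. Contexts take the values $i/m$ for $i\in[m]=\{1,\dots,m\}$. Define
$$c_i=\frac{1-i/m}{2},\qquad Q_i=\Big[c_i-\frac1{16m},\ c_i+\frac1{16m}\Big).$$
The *windows* $Q_i$ are disjoint. Divide each into $m$ half-open *slots* of length $1/(8m^2)$.

The *bump* of a slot is the continuous piecewise-linear function that vanishes outside the slot and interpolates the values $0,h,-h,0$ at the relative positions $0,\frac14,\frac34,1$. It has integral zero and slopes $\pm\frac12$ on the slot.

For $\omega\in[m]^m$, define $D_\omega$ on $[-1,1]$ as $(1-\delta)/2$ plus, for each $i$, the bump of slot $\omega_i$ in $Q_i$. Its slopes lie in $[-1,0]$, and it has the same end values and integral as $(1-\delta)/2$. It is therefore the demand function of a centered noise satisfying Assumption 2 with $L=1$.

We draw $\omega$ uniformly. A lower bound on the averaged regret then holds for some fixed $\omega$.

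**Lemma 5.** *At context $i/m$, an increment outside slot $\omega_i$ of $Q_i$ has regret at least $h/4$. An increment in $Q_j$, with $j\ne i$, has regret at least $(i-j)^2/(16m^2)$.*

**Lemma 6.** *Fix a deterministic context sequence, any seller, $i\in[m]$, and a deterministic time $\tau\ge0$. Let $N_i$ count the rounds $t\le\tau$ whose increment lies in $Q_i$. For every guess $\hat\omega_i$ that is a function of $(U,o_1,\dots,o_\tau)$,*
$$\mathbb P\big(\hat\omega_i=\omega_i,\ N_i\le16m^5\big)\le1/4 .$$

**The context sequence.** For $T\ge m$, let $\lambda=\lfloor T/m\rfloor$, so that $m\lambda\ge T/2$. For $i=1,\dots,m$ in order, *phase* $i$ consists of $\lambda$ rounds with context $i/m$. Any remaining rounds have context 1.

Consider the slot of $Q_i$ used most often in phase $i$, with ties broken by index. If it is not $\omega_i$, then at least half of the phase misses slot $\omega_i$. By Lemma 5, the phase then has regret at least $\lambda h/8$.

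**The term $T^{2/3}$.** Take $m=\lceil T^{1/6}\rceil$, which is at least 16 for large $T$. Apply Lemma 6 with $\tau=T$, taking $\hat\omega_i$ to be the most used slot. Since $\sum_iN_i\le T\le m^6$, at most $m/16$ indices have $N_i>16m^5$. Hence $\sum_i\mathbb P(\hat\omega_i\ne\omega_i)\ge m/2$, and every seller has
$$\mathbb ER_T\ge\frac m2\cdot\frac{\lambda h}8\ge\frac{Th}{32}\gtrsim T^{2/3}.$$

It remains to prove the second term in each theorem, since the larger of two terms is at least half their sum.

### C.1 Proof of Theorem 2

If $S>T^{1/6}$, the first term dominates. Otherwise, set
$$m=\lceil16(TS^2)^{1/8}\rceil,\qquad q=\lfloor m/(4S)\rfloor .$$
Then $m\ge16S$ and $q\ge m/(8S)$, and $m\le T$ for large $T$.

Call phase $i$ *stale* if no update is declared in phases $\max\{1,i-q+1\},\dots,i$. One update prevents at most $q$ phases from being stale. On every trajectory, at least $m-Sq\ge3m/4$ phases are therefore stale.

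Let $\tau_i=\lambda\max\{0,i-q\}$. Define the *virtual prices* of phase $i$ by evaluating the seller's price functions for that phase on the outcomes up to her last update at or before round $\tau_i$. These prices are functions of $(U,o_1,\dots,o_{\tau_i})$. They equal the actual prices whenever phase $i$ is stale.

Let $\hat\omega_i$ be the slot of $Q_i$ that the virtual prices use most often. Let $N_i$ be as in Lemma 6, with $\tau=\tau_i$. Let $B_i$ be the event that phase $i$ is stale and $\hat\omega_i\ne\omega_i$. Lemma 6 gives
$$\mathbb P(\text{phase }i\text{ is stale})\le\mathbb P(B_i)+\mathbb P(N_i>16m^5)+1/4 .$$
Summing over $i$, we find that one of the following two cases holds.

*Case 1: $\sum_i\mathbb P(B_i)\ge m/4$.* On $B_i$, phase $i$ has regret at least $\lambda h/8$. Hence
$$\mathbb ER_T\ge\frac{Th}{64}=\frac{T}{4096\,m^2}.$$

*Case 2: $\sum_i\mathbb P(N_i>16m^5)\ge m/4$.* A round counted in $N_i$ belongs to a phase $j\le i-q$. By Lemma 5, its regret is at least $q^2/(16m^2)\ge1/(1024S^2)$. The windows are disjoint, so no round is counted twice. Hence
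$$\mathbb ER_T\ge\frac m4\cdot\frac{16m^5}{1024S^2}=\frac{m^6}{256S^2}.$$

Both bounds are at least a constant times $T^{3/4}/\sqrt S$. ∎

### C.2 Proof of Theorem 4

Let $m\ge16$ be the smallest integer with $m^{m/4}\ge2^{M+1}$, so that $m\lesssim M/\log M$. Draw the contexts independently and uniformly from $\{i/m:i\in[m]\}$.

Fix $t$ and $U$. Each of the $2^M$ states assigns a price to each context $i/m$, and so selects at most one slot in $Q_i$. A fixed selection agrees with $\omega$ in at least $m/2$ coordinates with probability at most $2^mm^{-m/2}\le m^{-m/4}$.

By a union bound, with probability at least $1/2$ over $\omega$, every state misses slot $\omega_i$ for more than half of the indices $i$. Since $x_t$ is independent of $(U,\omega,H_t)$, Lemma 5 shows that round $t$ has expected regret at least $h/16$. Thus $\mathbb ER_T\ge Th/16\gtrsim T\log^2M/M^2$. ∎

## D Proof of Proposition 2

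We use the least-played rule of VAPE with frozen candidate sets, and a decreasing-uncertainty argument as in [18]. Choose $\epsilon$ as in Appendix B.2.

**Algorithm.** Batch $j\ge0$ consists of the rounds $2^j\le t<2^{j+1}$. The frozen copies are refreshed exactly between batches. Let $\mathcal X_j$ be the set of contexts that do not trigger a valuation round in batch $j$, and let $\hat g_j(x)$ be the clipped valuation estimate in that batch. The sets $\mathcal X_j$ increase with $j$.

Set $A_0(x)=\mathcal K$. In batch $j$, when $x_t\in\mathcal X_j$, play the arm of $A_j(x_t)$ that has been played least in this batch. At the end of the batch, let $N^k$ and $\hat D_k$ be its counts and sale frequencies, and put
$$\psi_j(x)=\mathbf 1\{x\in\mathcal X_j\}\max_{k\in A_j(x)}\sqrt{2\Lambda/(1+N^k)} .$$
For $x\in\mathcal X_j$, let $A_{j+1}(x)$ consist of the arms of $A_j(x)$ whose score $\hat\ell_k(\hat g_j(x))$ is within $4\psi_j(x)+6L\epsilon$ of the best score in $A_j(x)$. For other $x$, set $A_{j+1}(x)=\mathcal K$.

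**Contexts in $\mathcal X_j$.** Lemma 4 holds with one series per arm and batch, by the same proof. On $\mathcal E$, each score is within $2\psi_j(x)+3L\epsilon$ of $\ell_k(g(x))$. Thus $k^*(g(x))$ is never removed, and the retained arms have $\Delta_k(g(x))\le8\psi_j(x)+12L\epsilon$. Since $\Delta_k$ is 1-Lipschitz, Lemma 3 bounds the regret of a round of batch $j+1$ with $x_t\in\mathcal X_j$ by $O(\psi_j(x_t)+\epsilon)$.

For $t$ in batch $j$, define $\psi_{j,t}\ge\psi_j$ by the same formula, using the counts before round $t$. If $x$ is a fresh context, independence and the least-played rule give
$$2^j\,\mathbb E\psi_j(x)\le\mathbb E\sum_{t\in\text{batch }j}\psi_{j,t}(x_t)=\mathbb E\sum_k\sum_{n=1}^{N^k}\sqrt{2\Lambda/n}\lesssim\sqrt{\Lambda K2^j}.$$
Summed over $j$, these rounds contribute $O(\sqrt{\Lambda KT}+T\epsilon)=O(T\epsilon)$.

**Other contexts.** Let $q_j=\mathbb P(x\notin\mathcal X_j)$. In expectation, batch $j+1$ has at most $2^{j+1}q_j$ rounds with $x_t\notin\mathcal X_j$.

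For $t$ in batch $j-1$, the running matrix $W$ is dominated by the frozen matrix of batch $j$. Hence $\mathbb P(\|z_t\|_{W^{-1}}>\mu)\ge q_j$. Each round with $\|z_t\|_{W^{-1}}>\mu$ is a valuation round that multiplies $\det W$ by more than $1+\mu^2$. Since $\det W\le(1+T)^d$,
$$\sum_{j\ge1}2^{j-1}q_j\lesssim d\log T/\mu^2\lesssim T\epsilon .$$
The first two batches cost $O(1)$, which completes the proof. ∎

## E Proof of Auxiliary Lemmas

### E.1 Proof of Lemma 1

(a) If $u\in I$ and $\Delta_j(u)\le\gamma$, then
$$wD_j=\ell_j(u+w)-\ell_j(u)\le V(u+w)-V(u)+\gamma\le wV'_-(v'+w)+\gamma .$$
Symmetrically, $wD_k\ge wV'_+(v-w)-\gamma$. Subtract the two inequalities.

(b) The function $f=V-\ell$ is convex, so $wf'_-(v'+w)\le f(v'+2w)-f(v'+w)\le\gamma$. Symmetrically, $wf'_+(v-w)\ge-\gamma$. The difference of the left-hand sides is $\kappa(I)$. ∎

### E.2 Proof of Lemma 2

Valuations lie in $[-2,2]$ and the noise is centered. In a valuation round, $4o_s-2$ therefore has conditional mean $g(x_s)$. Write $4o_s-2=z_s^\top\theta+e_s+\zeta_s$, where $|e_s|\le1/T$ is the rounding error and $\zeta_s$ is conditionally centered and 2-subgaussian.

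Theorem 1 of [1] states the following. For predictable vectors $z_s$ and conditionally $R$-subgaussian $\zeta_s$, with probability at least $1-\alpha$ and simultaneously at all times,
$$\Big\|\sum_s\zeta_sz_s\Big\|_{W^{-1}}^2\le R^2\log(\det W/\alpha^2).$$
We apply it with $R=2$ and $\alpha=1/T$, and use $\det W\le(1+T)^d$.

We have $Y-W\theta=\sum_s\zeta_sz_s+\sum_se_sz_s-\theta$. In the $W^{-1}$-norm, the second term is at most $(\sum_se_s^2)^{1/2}\le1$, and the third is at most 1. Hence $\|W^{-1}Y-\theta\|_W\le\beta$ at all times, and in particular for the frozen copies. In a non-valuation round, the Cauchy–Schwarz inequality gives $|u_t-g(x_t)|\le\mu\beta+1/T\le\epsilon$.

Under the determinant schedule, each refresh at least doubles $\det\bar W$, which bounds the number of refreshes. At the start of a round, $W\succeq\bar W$ and $\det W\le2\det\bar W$, so $W\preceq2\bar W$. Each valuation round thus multiplies $\det W$ by at least $1+\mu^2/2$. There are therefore $O(d\log T/\mu^2)=O(d^2\log^2T/\epsilon^2)$ such rounds.

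Finally, all array entries are multiples of $(dT)^{-2}$ of magnitude $O(T)$, and $d\le T$. ∎

### E.3 Proof of Lemma 3

The posted price earns $(u_t+k\epsilon)D(k\epsilon+u_t-g(x_t))\ge\ell_k(u_t)-2L\epsilon$. It remains to bound the optimal revenue by $V(u_t)+2\epsilon$.

This is clear if the optimal revenue is zero, since $V\ge\ell_K=0$. Otherwise, it is attained at a price $p=g(x_t)+\delta>0$ with $\delta\in[-1,1]$. For $j=\lfloor\delta/\epsilon\rfloor$, we have $\ell_j(u_t)\ge(p-2\epsilon)D_j\ge pD(\delta)-2\epsilon$. ∎

### E.4 Proof of Lemma 4

Index each series by the round in which it starts. Whether a round belongs to a given series is decided before its outcome is seen.

For a fixed index and a fixed $n$, the Azuma–Hoeffding inequality shows that the mean of the first $n$ outcomes differs from the mean of their conditional expectations by more than $r(n)$ with probability at most $2e^{-2\Lambda}=2T^{-4}$. There are at most $T^2$ such pairs. On the event of Lemma 2, each conditional expectation is within $L\epsilon$ of $D_k$.

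For the last condition, index each cell by the round of its first visit. A fixed arm appears fewer than $n$ times in $2|A|n$ uniform draws with probability at most $e^{-n/4}\le T^{-32}$, since $n\ge64\Lambda$. There are at most $3T^2$ pairs of a visited cell and an arm. The total failure probability is at most $1/T+2T^{-2}+3T^{-30}\le2/T$. ∎

### E.5 Proof of Lemma 5

Let $x=i/m$ and $P=(1+x)^2/8$. Without bumps, an increment $\delta\in[-1,1]$ earns
$$(x+\delta)(1-\delta)/2=P-(\delta-c_i)^2/2 .$$
Increments outside $[-1,1]$ earn at most zero.

At the peak of the bump in $Q_i$, the price is at least $7/16$, and $(\delta-c_i)^2/2\le h/8$. The optimal revenue is therefore at least $P+7h/16-h/8\ge P+h/4$.

For $\delta\in Q_j$ with $j\ne i$, we have $|\delta-c_i|\ge7|i-j|/(16m)$, and a bump adds at most $2h$ to the revenue. The revenue is thus at most
$$P-\frac{49(i-j)^2-16}{512m^2}\le P-\frac{(i-j)^2}{16m^2}.$$
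Every remaining increment outside slot $\omega_i$ of $Q_i$ is unaffected by the bumps and earns at most $P$. ∎

### E.6 Proof of Lemma 6

Put $n=16m^5$, and condition on $U$ and on all coordinates of $\omega$ other than $i$. Stop the interaction after round $\tau$, or just before the outcome of an $(n+1)$-th increment in $Q_i$ is revealed, whichever comes first. The events $E_j=\{\hat\omega_i=j,\ N_i\le n\}$ are disjoint and are determined by the stopped transcript.

Let $\mathbb P_j$ be the law of that transcript when $\omega_i=j$, and $\mathbb P_0$ its law when $Q_i$ has no bump. Let $\nu_j$ count its outcomes in slot $j$ of $Q_i$, so that $\sum_j\nu_j\le n$.

The sale probabilities under $\mathbb P_0$ and $\mathbb P_j$ differ only in slot $j$. There they lie in $[1/5,4/5]$ and differ by at most $h$. The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le8h^2\,\mathbb E_0\nu_j$. By the inequalities of Pinsker and Jensen,
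$$\frac1m\sum_{j=1}^m\mathbb P_j(E_j)\le\frac1m+\frac{2h}{m}\sum_{j=1}^m\sqrt{\mathbb E_0\nu_j}\le\frac1m+2h\sqrt{\frac nm}=\frac1m+\frac18\le\frac14 .\qquad∎$$
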